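# Two-stage Risk Control with the Fewest Relevance Judgments

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk control methods for ranked retrieval tune a retrieval threshold and a ranking threshold on calibration queries whose candidate documents have all been judged. We ask how many of these judgments are needed. The obstacle is that recall and nDCG-type losses are normalized by quantities that depend on every document. We give a sequential judging scheme that returns binary, monotone and exactly unbiased versions of both losses, so that distribution-free guarantees carry over without correction. For every assignment of relevance grades, it judges every document with the smallest probability possible for any monotone unbiased estimator with values in $[0,1]$. Our lower bound is attainable precisely when the position discount is completely monotone, as the logarithmic discount is. We then show that uniform two-stage risk control with slack $\varepsilon$ has minimax cost $\Theta(H/\varepsilon^2)$ judgments, where $H$ is the mean inverse prevalence of relevant documents, whatever the number of candidates. The construction also gives an unbiased $[0,1]$-valued estimator of ordinary nDCG for all rankings at once, again at the least possible cost.

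## 1 Introduction

A search system usually retrieves candidates with a cheap model and then filters and orders them with an expensive one. Xu et al. (2024a) showed how to tune the thresholds of the two stages so that a retrieval risk and a ranking risk are both controlled. Their retrieval loss is one minus recall. Their ranking loss is a modified nDCG, which weights each relevant document by its position in the ground-truth order.

To evaluate either loss on a calibration query, one needs the relevance grade of every candidate. This is a heavy requirement: the second stage exists because the candidates are too numerous for the ranking model, and a human judgment costs far more than a model score. Judging a random subset does not immediately help. The weight of a document depends on how many others are relevant and on how many outrank it, so plug-in estimates are biased and the finite-sample guarantees are lost. We therefore ask: *how many relevance judgments does two-stage risk control need?*

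Our answer rests on a property of the discount $1/\log_2(1+j)$. Up to normalization, it is the probability that the $j$-th best document is the best member of a suitably distributed random subset. One can therefore draw a document with probability exactly equal to its weight without ever learning that weight. For a query with $N$ candidates of which $M$ are relevant, this takes at most $(N/M)\log_2(M+1)$ judgments on average (Theorem 1). We prove that the scheme is optimal for each document and each assignment of grades, with no loss of a constant, and we characterize the discounts for which our lower bound is attained (Theorem 2). Allowing estimates larger than one removes the logarithm and gives the minimax order of the total number of judgments (Theorem 3). Finally, we obtain the same exact optimality for ordinary nDCG (Theorem 4).

### Related work

**Risk control.** Xu et al. (2024a) build on learn-then-test (LTT; Angelopoulos et al., 2021) and conformal risk control (CRC; Angelopoulos et al., 2024). Andéol et al. (2025) and Joshi et al. (2025) give finite-sample guarantees for sequential thresholds without data splitting. These methods observe each calibration loss in full. Xu et al. (2024b) save labels by choosing which examples to annotate, whereas we save them within an example. Stutz et al. (2023) calibrate on labels drawn from given weights. We use the same device, but our weights are unknown, and the cost of drawing from them is the subject of this paper.

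**Evaluation with incomplete judgments.** Sampling gives unbiased estimates of metrics that are linear in the gains, such as DCG. Normalized metrics are usually estimated by ratios, which are biased (Aslam et al., 2006; Yilmaz et al., 2008; see Schnabel et al., 2016, Section 3.3). To our knowledge, no earlier estimator of nDCG from partial judgments is both unbiased and $[0,1]$-valued, and the cost of such estimators has not been determined. For recall, judging in random order until relevant documents appear is a known method (Cormack and Grossman, 2016). Anthony and Salehzadeh Nobari (2026) prove label complexity bounds for auditing a candidate generator on a single pool. Our problem differs in having graded, position-dependent weights that are normalized within each query.

**Techniques.** The link between complete monotonicity and hitting probabilities of random sets goes back to Choquet (1954). Our subset sizes follow the law of the first block of a regenerative composition (Gnedin and Pitman, 2005), and related integral representations are used in sketching (Cohen, 2017). Krichene and Rendle (2020) study how ranking within a random subset alters a metric. We also use randomized truncation (Rhee and Glynn, 2015) and the acceptance step by which Lahiri (1951) makes ratio estimators unbiased.

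## 2 Problem setup

A query has candidate documents $[N]=\{1,\dots,N\}$. Document $d$ has a retrieval score $1-a_d$ and a ranking score $1-b_d$, where $a_d,b_d\in(0,1]$. For $\lambda,\gamma\in[0,1]$, the prediction sets of the two stages are
$$
\mathcal C^{(1)}(\lambda)=\{d:a_d\le\lambda\},\qquad \mathcal C^{(2)}(\lambda,\gamma)=\{d:a_d\le\lambda,\ b_d\le\gamma\}.
$$
The hidden grades form a vector $r\in\{0,\dots,\bar r\}^N$. Let $Z_\ell=\{d:r_d\ge\ell\}$. For a fixed level $r_0\in\{1,\dots,\bar r\}$, we write $Y=Z_1$ for the relevant documents, $Z=Z_{r_0}$ for those that count in the ranking stage, and $T=Z_{\bar r}$ for those of top grade. The vector $r^{d\to\ell}$ is $r$ with its $d$-th entry replaced by $\ell$.

A *discount* is a sequence $1=w_1\ge w_2\ge\dots\ge0$, with partial sums $D(k)=w_1+\dots+w_k$ and $D(0)=0$. The logarithmic discount is $w_j=1/\log_2(1+j)$. Sort $Z$ by decreasing grade and give weight $w_j/D(|Z|)$ to its $j$-th member. Xu et al. (2024a) allow ties to be broken arbitrarily, and we average over a uniformly random tie-break. The weight of $d$ is then
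$$
\mu_r(d)=\frac{D(|Z_\ell|)-D(|Z_{\ell+1}|)}{(|Z_\ell|-|Z_{\ell+1}|)\,D(|Z|)}\quad\text{if } r_d=\ell\ge r_0, \tag{1}
$$
and $\mu_r(d)=0$ otherwise. The retrieval and ranking losses are
$$
L^{(1)}(\lambda)=\frac{|Y\setminus\mathcal C^{(1)}(\lambda)|}{|Y|},\qquad L^{(2)}(\lambda,\gamma)=\sum_{d\notin\mathcal C^{(2)}(\lambda,\gamma)}\mu_r(d),
$$
with $L^{(1)}=0$ if $Y$ is empty.

Queries, together with their sizes, scores and grades, are i.i.d. The risks are $R^{(k)}=\mathbb E L^{(k)}$ for $k=1,2$. Given levels $\alpha_1,\alpha_2$, a data-dependent set $\mathcal R\subseteq[0,1]^2$ achieves *uniform expected risk control* if
$$
\mathbb E\sup_{(\lambda,\gamma)\in\mathcal R}R^{(1)}(\lambda)\le\alpha_1\quad\text{and}\quad \mathbb E\sup_{(\lambda,\gamma)\in\mathcal R}R^{(2)}(\lambda,\gamma)\le\alpha_2, \tag{2}
$$
where $\sup\emptyset=0$. Any pair chosen from such a set controls both risks in expectation.

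### 2.1 Partial judgments

To *judge* a document is to observe its grade. A *judging scheme* is a randomized algorithm that sees the scores of one query and judges documents one at a time, possibly adaptively. It then returns two functions $\hat L^{(1)}$ and $\hat L^{(2)}$. We write $\mathbb P_r$ and $\mathbb E_r$ for probability and expectation over its randomness when the grades are $r$.

A scheme is *exact* if, for every $r$, both outputs take values in $[0,1]$, are non-increasing in each argument, and satisfy $\mathbb E_r\hat L^{(k)}=L^{(k)}$ at all thresholds. Boundedness and monotonicity are what the calibration methods assume. Unbiasedness makes their conclusions apply to the true risks.

## 3 Two-stage risk control from partial judgments

In this section we construct an exact scheme, show that it cannot be improved, and then determine the total number of judgments that calibration requires. All proofs are in the appendix.

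### 3.1 An exact judging scheme

A *slate* is a random subset $S\subseteq[N]$ such that
$$
\mathbb P(S\cap B\ne\emptyset)=\frac{D(|B|)}{D(N)}\quad\text{for every } B\subseteq[N]. \tag{3}
$$
Whether a slate exists depends on the condition
$$
c_{N,k}:=\sum_{i=0}^{k-1}(-1)^i\binom{k-1}{i}w_{N-k+1+i}\ \ge\ 0\quad\text{for } k=1,\dots,N. \tag{4}
$$
Condition (4) holds for every $N$ exactly when the successive finite differences of $w$ alternate in sign, that is, when $w$ is *completely monotone*.

**Lemma 1.** *A slate exists if and only if (4) holds. Its law is then $\mathbb P(S=A)=c_{N,|A|}/D(N)$ for nonempty $A$. The logarithmic discount satisfies (4) for every $N$.*

Appendix B gives a simple way to draw a slate. Our scheme uses slates to select one *witness* document for each stage.

**Procedure 1:**

1. **Draw slates.** Generate independent slates $S_1,S_2,\dots$ and put each in a uniformly random order.
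2. **Judge.** Go through the slates in turn, judging each document not yet judged. Stop as soon as a document of grade $\bar r$ is found, a slate that meets $Z$ is completed, or all documents have been judged.
3. **Select the witnesses.** Let $d^{(1)}$ be the first judged member of $Y$. Let $d^{(2)}$ be the judged member of $Z$ with the highest grade, taking the earliest in case of ties. Return
$$
\hat L^{(1)}(\lambda)=\mathbf 1\{d^{(1)}\notin\mathcal C^{(1)}(\lambda)\},\qquad \hat L^{(2)}(\lambda,\gamma)=\mathbf 1\{d^{(2)}\notin\mathcal C^{(2)}(\lambda,\gamma)\}.
$$
If a witness does not exist, return zero for that stage.

The cost is described by the weight that a document would have if its grade were raised to the top:
$$
q_r(d):=\mu_{r^{d\to\bar r}}(d)=\frac{D(|T\cup\{d\}|)}{|T\cup\{d\}|\;D(|Z\cup\{d\}|)}. \tag{5}
$$

**Theorem 1.** *Under (4), Procedure 1 is exact, and $\mathbb P_r(d\text{ is judged})=q_r(d)$ for all $r$ and $d$. In particular, if $M=|Z|\ge1$, it makes at most $N/D(M)$ judgments on average. For the logarithmic discount, this is at most $(N/M)\log_2(M+1)$.*

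The procedure does not need to know $M$. Its outputs can be passed directly to existing calibration methods.

**Corollary 1.** *Run Procedure 1 independently on $n$ i.i.d. queries. The resulting pairs $(\hat L_i^{(1)},\hat L_i^{(2)})$ are i.i.d., binary, non-increasing and right-continuous. They vanish at $\lambda=\gamma=1$ and have means $R^{(1)}$ and $R^{(2)}$. Hence any guarantee on the risks that a method provides for all such losses remains valid. In particular,*
$$
p^{(k)}=\mathsf F_{n,\alpha_k}\Big(\sum_{i=1}^n\hat L_i^{(k)}\Big),
$$
*where $\mathsf F_{n,\alpha}$ is the $\mathrm{Bin}(n,\alpha)$ distribution function, is a valid $p$-value for the hypothesis $R^{(k)}>\alpha_k$ at any fixed thresholds.*

The corollary covers the LTT method and the asymptotic two-stage CRC guarantee of Xu et al. (2024a), as well as the finite-sample method of Andéol et al. (2025). It does not cover the data-splitting guarantee of Xu et al. (2024a), whose additional almost-sure bound on the loss need not hold for $\hat L^{(2)}$.

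The price of partial judging is variance, which rises to $R^{(k)}(1-R^{(k)})$. The Hoeffding–Bentkus $p$-values used with full judgments already allow for this worst case.

### 3.2 Optimality

We now consider all exact schemes, including those that use the scores to decide what to judge. We only require that the ranking threshold can separate the documents.

**Assumption 1.** *The ranking scores of the $N$ documents are distinct.*

**Theorem 2.** *Under Assumption 1, the following hold for any discount.*

*(a) Every exact scheme satisfies $\mathbb P_r(d\text{ is judged})\ge q_r(d)$ for all $r$ and $d$.*

*(b) Suppose $r_0<\bar r$. Some exact scheme attains equality in (a) for all $r$ and $d$ if and only if (4) holds.*

*(c) Suppose $r_0<\bar r$ and $w_j=0$ for all $j>k$, where $k\le N$. If $Z\ne\emptyset$ and $T=\emptyset$, every exact scheme judges at least $N-k+1$ documents almost surely.*

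By part (a), Procedure 1 minimizes the expected cost for every grade vector, even when documents have different judging costs. No exact scheme gains anything from the scores, however accurate the models are.

Part (c) shows that the savings depend on the shape of the discount. The ranking loss of Xu et al. (2024a) has no cutoff. If it were cut off at position ten, an exact scheme could be forced to judge all but nine of the candidates.

### 3.3 The total number of judgments

We next drop the requirement of exactness. A *calibration procedure* sees the scores of an unlimited sequence of i.i.d. queries for free. It judges query–document pairs in any adaptive order, stops almost surely, and returns a set $\mathcal R$. We measure how conservative it is by the *slack*
$$
\Delta=\inf\big\{s\ge0:\ \mathcal R\text{ contains every pair with } R^{(1)}\le\alpha_1-s\text{ and } R^{(2)}\le\alpha_2-s\big\}.
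$$
Let $\mathcal P(H)$ be the class of query distributions with
$$
\mathbb E\,\frac{N+1}{|Z|+1}\le H .
$$

For the logarithmic discount and $T=\emptyset$, Theorem 2 forces an exact scheme to spend order $(N/M)\log(M+1)$ judgments per query. In Procedure 1, the logarithm comes from rare slates that contain many members of $Z$. We remove it by abandoning such slates at random and reweighting those that are completed.

**Procedure 2:**

1. **Draw a limit.** Generate an integer $G\ge1$ with $\mathbb P(G\ge k)=k^{-1/2}$, independently of the slates.
2. **Judge.** Go through the slates as in Procedure 1. Stop as soon as $G+1$ members of $Z$ have been found, a slate that meets $Z$ is completed, or all documents have been judged. Finding grade $\bar r$ is no longer a reason to stop.
3. **Reweight.** Let $F$ be the number of members of $Z$ found, and let $W=\sqrt F\,\mathbf 1\{F\le G\}$. Form the outputs as in Procedure 1 and multiply $\hat L^{(2)}$ by $W$.

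**Lemma 2.** *For the logarithmic discount and every $r$, the outputs of Procedure 2 are unbiased, $\mathbb E_rW^2\le4$, and the expected number of judgments is at most $8(N+1)/(|Z|+1)$.*

Run Procedure 2 independently on $n$ queries, and let $\hat R^{(1)},\hat R^{(2)}$ be the averages of its outputs. Define
$$
\mathcal R_n=\Big\{(\lambda,\gamma):\ \hat R^{(1)}(\lambda)\le\alpha_1-\tfrac{20}{\sqrt n},\ \ \hat R^{(2)}(\lambda,\gamma)\le\alpha_2-\tfrac{20}{\sqrt n}\Big\}\cup\{(1,1)\}.
$$

**Theorem 3.** *Take the logarithmic discount. Let $\alpha=\min(\alpha_1,\alpha_2)\in(0,1/2]$, $H\ge2$ and $0<\varepsilon\le\alpha/64$.*

*(a) For $n=\lceil2500/\varepsilon^2\rceil$, the set $\mathcal R_n$ satisfies (2) and $\mathbb E\Delta\le\varepsilon$ under every query distribution. Under any distribution in $\mathcal P(H)$, it uses at most $8Hn$ judgments on average.*

*(b) Fix an integer $N\ge H$. Suppose a calibration procedure satisfies (2) and $\mathbb E\Delta\le\varepsilon$ for all distributions in $\mathcal P(H)$ with $N$ candidates per query. Then, under one of them, it uses at least $2^{-13}\alpha^2H/\varepsilon^2$ judgments on average.*

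For fixed risk levels, the minimax number of judgments is therefore $\Theta(H/\varepsilon^2)$. It has no further dependence on the number of candidates or grades, and no threshold grid is needed. The procedure in (a) does not use $H$. Judging the same $n$ queries in full would cost $n\,\mathbb EN$, which is unbounded over $\mathcal P(H)$. We have not optimized the constants.

## 4 Application to nDCG evaluation

The same slates give an estimator for the ordinary nDCG of a ranked list (Järvelin and Kekäläinen, 2002). We describe it and then illustrate the size of the savings.

### 4.1 An unbiased estimator for all rankings

Fix gains $0=g(0)\le g(1)\le\dots\le g(\bar r)=1$. A *list* $\pi=(\pi_1,\dots,\pi_m)$ is a sequence of distinct documents of any length. Define
$$
\mathrm{DCG}(\pi)=\sum_{j=1}^m w_j\,g(r_{\pi_j}),\qquad \mathrm{nDCG}(\pi)=\frac{\mathrm{DCG}(\pi)}{I(r)},
$$
where $I(r)$ is the DCG of all $N$ documents sorted by decreasing grade. We set nDCG to zero if $I(r)=0$.

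For a nonempty set $S$, let $g_\pi(S)$ be the gain of the first member of $\pi$ that lies in $S$, or zero if there is none. Let $g_*(S)$ be the largest gain in $S$.

**Procedure 3:**

1. **Judge a slate.** Draw a slate $S$ and judge its members that have not yet been judged.
2. **Accept or repeat.** Accept $S$ with probability $g_*(S)$, and otherwise go back to step 1. If all documents have been judged and all gains are zero, return zero for every list.
3. **Score the lists.** For the accepted slate, return $\widehat{\mathrm{nDCG}}(\pi)=g_\pi(S)/g_*(S)$ for every list $\pi$.

**Theorem 4.** *Suppose (4) holds.*

*(a) For every $r$ and every list $\pi$, the estimate $\widehat{\mathrm{nDCG}}(\pi)$ lies in $[0,1]$ and has mean $\mathrm{nDCG}(\pi)$. Document $d$ is judged with probability $1/I(r^{d\to\bar r})$, so the expected number of judgments is at most $N/I(r)$ when $I(r)>0$.*

*(b) Any scheme that returns unbiased $[0,1]$-valued estimates for all lists and all grade vectors judges $d$ with probability at least $1/I(r^{d\to\bar r})$, for all $r$ and $d$.*

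Thus nDCG is the expected value of a top-one metric on a random subset. The judgments do not depend on $\pi$, so they can be reused for any ranker chosen independently of them.

In particular, let $\pi$ be $\mathcal C^{(2)}(\lambda,\gamma)$ sorted by ranking score. Across queries, the values $1-\widehat{\mathrm{nDCG}}(\pi)$ are i.i.d., lie in $[0,1]$ and have the correct mean. Since LTT does not require monotone losses, it then controls the ordinary nDCG risk of the displayed list from partial judgments.

### 4.2 Size of the savings

Table 1 evaluates $\sum_dq_r(d)$ for the logarithmic discount. The entries come from (5) and are not experimental results. When gains are binary, with $Z$ the set of documents of gain one, the column $|T|=0$ also gives the cost of Procedure 3.

**Table 1:** Expected judgments per query for Procedure 1. Full judging costs $N$.

| $N$ | $\lvert Z\rvert$ | $\lvert T\rvert=0$ | $\lvert T\rvert=4$ |
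|---:|---:|---:|---:|
| 100 | 10 | 20.9 | 12.3 |
| 100 | 50 | 7.7 | 4.6 |
| 1000 | 100 | 47.5 | 28.0 |

## 5 Conclusion & Discussion

We have determined the exact number of judgments needed to replace the two losses of ranked retrieval by monotone unbiased estimates in $[0,1]$. We have also found the minimax order of the total number needed for two-stage risk control. We close with two extensions and the limits of these results.

**More stages.** The witnesses of Procedure 1 are drawn without reference to the scores. The same judgments therefore serve any number of stages that use these two weightings, and any shape of prediction set.

**Other discounts.** The discounts $w_j=j^{-\beta}$ with $\beta>0$ and $w_j=\theta^{j-1}$ with $0<\theta<1$ are completely monotone. Procedures 1 and 3 are therefore optimal for them as well.

**Limitations.** Our cost model charges for judgments but not for queries, and the schemes judge sequentially. When a query has only one or two relevant documents, Theorem 2 shows that an exact scheme can save little. Theorem 3 is a worst-case statement. Procedures that are not exact may do better when the scores are informative, and we have not determined the best cost for a given score distribution.

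---

# Technical Appendix

## A Theoretical results

We repeatedly use a standard coupling. Run a scheme with the same random seed on two grade vectors that agree outside a set $B$. The runs coincide until a member of $B$ is chosen for judgment. Therefore:

**(C)** *The event that some member of $B$ is judged is the same in both runs. Outside this event, the outputs are equal.*

### A.1 Proof of Lemma 1

For $B\subseteq[N]$, we have the polynomial identity
$$
\sum_{A:\,A\cap B\ne\emptyset}(1-v)^{|A|-1}v^{N-|A|}=\sum_{j=1}^{|B|}v^{j-1}.
$$
Indeed, for $0<v<1$, multiply both sides by $1-v$. Each becomes the probability that $B$ is met by a set containing every document independently with probability $1-v$. Applying the linear map $v^{j-1}\mapsto w_j$ gives
$$
\sum_{A:\,A\cap B\ne\emptyset}c_{N,|A|}=D(|B|).
$$
Define $\nu(A)=c_{N,|A|}/D(N)$ for nonempty $A$, and $\nu(\emptyset)=0$. Taking $B=[N]$ shows that $\nu$ has total mass one. Under (4), it is therefore a probability distribution satisfying (3).

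Conversely, suppose a slate exists. For every $B$, its law and $\nu$ give the same mass to $\{A:A\subseteq[N]\setminus B\}$. By Möbius inversion they are equal, so (4) holds.

For the logarithmic discount, let $\zeta$ be exponential with rate $\ln2$. Given $\zeta$, let $\tau$ have the gamma distribution with shape $\zeta$ and rate $2$, and put $V=e^{-\tau}$. Then
$$
\mathbb EV^{j-1}=\mathbb E\Big(\frac2{j+1}\Big)^{\zeta}=\frac{\ln2}{\ln2+\ln\frac{j+1}{2}}=w_j. \tag{6}
$$
Hence $c_{N,k}=\mathbb E[(1-V)^{k-1}V^{N-k}]\ge0$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

Concatenate the ordered slates into an infinite sequence. By (3), every document appears in it almost surely, so the procedure stops. The law of the sequence is invariant under permutations of $[N]$.

Suppose $Y\ne\emptyset$. Since $T\subseteq Z\subseteq Y$, the procedure cannot stop before judging a member of $Y$. So $d^{(1)}$ is the first member of $Y$ in the sequence, which is uniform on $Y$. This gives $\mathbb E_r\hat L^{(1)}=L^{(1)}$.

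Suppose $Z\ne\emptyset$, and let $S^*$ be the first slate that meets $Z$. By (3),
$$
\mathbb P(S^*\cap B\ne\emptyset)=\frac{D(|B|)}{D(|Z|)}\quad\text{for } B\subseteq Z. \tag{7}
$$
No member of $Z$ is judged before $S^*$, and all members of $S^*\cap Z$ are judged unless grade $\bar r$ is found first. In either case, $d^{(2)}$ is the earliest document of highest grade in $S^*$. Taking $B=Z_\ell$ in (7) gives
$$
\mathbb P_r(r_{d^{(2)}}\ge\ell)=\frac{D(|Z_\ell|)}{D(|Z|)}\quad\text{for }\ell\ge r_0.
$$
By symmetry, documents of equal grade are equally likely to be selected. Comparing with (1), we get $\mathbb P_r(d^{(2)}=d)=\mu_r(d)$, and so $\mathbb E_r\hat L^{(2)}=L^{(2)}$.

If $Y$ or $Z$ is empty, the corresponding loss and its estimate are both zero. The outputs are binary and non-increasing, so the scheme is exact.

Now let $r'=r^{d\to\bar r}$. Under $r'$, document $d$ is judged if and only if $d^{(2)}=d$, because the procedure stops at the first document of top grade. By (C),
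$$
\mathbb P_r(d\text{ is judged})=\mathbb P_{r'}(d\text{ is judged})=\mu_{r'}(d)=q_r(d).
$$
The bounds on the total follow from $D(t)\le t$ and $D(|Z\cup\{d\}|)\ge D(M)\ge Mw_M$.

For Corollary 1, each output is the same function of an i.i.d. query and seed. Its mean is $R^{(k)}$ by the tower property, and the other listed properties follow from step 3. At fixed thresholds, $\sum_i\hat L_i^{(k)}\sim\mathrm{Bin}(n,R^{(k)})$. This dominates $\mathrm{Bin}(n,\alpha_k)$ stochastically when $R^{(k)}>\alpha_k$, so the $p$-value is valid. ∎

### A.3 Proof of Theorem 2

By Assumption 1, there are $0=\gamma_0<\gamma_1<\dots<\gamma_N\le1$ such that $\mathcal C^{(2)}(1,\gamma_j)$ has exactly $j$ members. If $d$ is the document added at step $j$, define
$$
\xi_d=\hat L^{(2)}(1,\gamma_{j-1})-\hat L^{(2)}(1,\gamma_j).
$$
Exactness gives
$$
\xi_d\ge0,\qquad\sum_d\xi_d\le1,\qquad\mathbb E_r\xi_d=\mu_r(d).
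$$
Under $r^{d\to0}$, the variable $\xi_d$ has mean zero and so vanishes almost surely. By (C), it also vanishes under $r$ whenever $d$ is not judged. Thus, for every $r$,
$$
\xi_d\le\mathbf 1\{d\text{ is judged}\}\quad\text{almost surely}. \tag{8}
$$

**Part (a).** Let $r'=r^{d\to\bar r}$. By (C) and (8),
$$
\mathbb P_r(d\text{ is judged})=\mathbb P_{r'}(d\text{ is judged})\ge\mathbb E_{r'}\xi_d=q_r(d).
$$

**Part (b).** Sufficiency is Theorem 1. For necessity, suppose equality always holds. Whenever $r_d=\bar r$, the two sides of (8) have the same mean and are therefore almost surely equal.

For $B\subseteq[N]$, let $r^B$ equal $\bar r$ on $B$ and $r_0$ elsewhere. Let $S$ be the set of documents judged under $r^\emptyset$. Under $r^B$, the sum $\sum_{d\in B}\xi_d$ counts the judged members of $B$. Since the sum is at most one, it is the indicator that some member of $B$ is judged. By (C), this event is $\{S\cap B\ne\emptyset\}$. Hence
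$$
\mathbb P(S\cap B\ne\emptyset)=\sum_{d\in B}\mu_{r^B}(d)=\frac{D(|B|)}{D(N)},
$$
where the last step uses $r_0<\bar r$. So $S$ is a slate, and Lemma 1 gives (4).

**Part (c).** Since $Z\ne\emptyset$, the sum $\sum_d\xi_d$ has mean one and thus equals one almost surely. Suppose some fixed set $B$ of size $k$ is left entirely unjudged with positive probability. Raise all grades in $B$ to $\bar r$. Because $T=\emptyset$, the set $B$ now fills the first $k$ positions, and every other document has weight zero. Under the new grades, $\xi_d=0$ almost surely for all $d\notin B$.

By (C), the same holds under $r$ on the event that $B$ is unjudged. On that event, (8) also gives $\xi_d=0$ for $d\in B$. This contradicts $\sum_d\xi_d=1$. There are finitely many sets $B$, so almost surely fewer than $k$ documents are unjudged. ∎

### A.4 Proof of Lemma 2

The argument of Section A.2 still shows that $\hat L^{(1)}$ is unbiased. If $Z=\emptyset$, then $F=W=0$ and $\hat L^{(2)}=L^{(2)}=0$.

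Suppose $M=|Z|\ge1$, and let $K=|S^*\cap Z|$. Then $F=\min(K,G+1)$ and $W=\sqrt K\,\mathbf 1\{K\le G\}$. When $W>0$, the witness $d^{(2)}$ is the one that Procedure 1 selects from the same slates. Conditionally on the ordered slates,
$$
\mathbb EW=1,\qquad\mathbb EW^2=\sqrt K,\qquad\mathbb EF\le1+\sum_{k=1}^Kk^{-1/2}\le2\sqrt K. \tag{9}
$$
The first identity shows that $\hat L^{(2)}$ is unbiased.

We next show that $\mathbb E\sqrt K\le4$. For $i\le M$, we have $\log_2(1+M)\le\log_2(1+i)+\log_2(M/i)$, and hence $w_i/w_M\le1+\log_2(M/i)$. Sum over $i\le m$, and use $m!\ge(m/e)^m$ and $D(M)\ge Mw_M$. This gives
$$
\frac{D(m)}{D(M)}\le\phi\Big(\frac mM\Big)\quad\text{for }0\le m\le M,\qquad\text{where }\phi(x)=x\log_2\frac{2e}{x},\quad\phi(0)=0.
$$
Let $B$ contain each member of $Z$ independently with probability $s$, independently of $S^*$. By (7) and the concavity of $\phi$,
$$
\mathbb E\big[1-(1-s)^K\big]=\mathbb P(S^*\cap B\ne\emptyset)=\frac{\mathbb ED(|B|)}{D(M)}\le\phi(s). \tag{10}
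$$
Integration by parts and log-convexity of the gamma function give
$$
\int_0^1\big(1-(1-s)^K\big)s^{-3/2}\,ds=2\sqrt\pi\,\frac{\Gamma(K+1)}{\Gamma(K+\frac12)}-2\ \ge\ 2\sqrt{\pi K}-2.
$$
Also, $\int_0^1\phi(s)s^{-3/2}\,ds=2+6/\ln2$. Integrating (10) against $s^{-3/2}$ therefore yields
$$
\mathbb E\sqrt K\le\frac{4+6/\ln2}{2\sqrt\pi}<4.
$$
By (9), $\mathbb E_rW^2\le4$ and $\mathbb E_rF\le8$.

It remains to count the judged documents outside $Z$. The judging rule depends on the grades only through $Z$ and is invariant under permutations. So $\mathbb E_rF=f(|Z|)$ for some function $f\le8$, and each member of $Z$ is judged with probability $f(|Z|)/|Z|$.

For $d\notin Z$, apply (C) to $r$ and $r^{d\to\bar r}$. It shows that $d$ is judged with probability $f(|Z|+1)/(|Z|+1)$. For every $Z$, including the empty set, the expected total is thus at most
$$
8+8\,\frac{N-|Z|}{|Z|+1}=8\,\frac{N+1}{|Z|+1}.\qquad∎
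$$

### A.5 Proof of Theorem 3

**Part (a).** The bound on the cost follows from Lemma 2. Let $\eta_k=\sup|\hat R^{(k)}-R^{(k)}|$, where the supremum is over all thresholds. It is measurable by right-continuity. Write the $i$-th second-stage output as
$$
W_i\big(1-\mathbf 1\{A_i\le\lambda,\ B_i\le\gamma\}\big),
$$
where $(A_i,B_i)=(a_d,b_d)$ for the witness $d$. If there is no witness, then $W_i=0$ and we set $A_i=B_i=1$. With independent uniform signs $\sigma_i$, put
$$
Q(\lambda,\gamma)=\sum_{i=1}^n\sigma_iW_i\,\mathbf 1\{A_i\le\lambda,\ B_i\le\gamma\}.
$$
Condition on everything but the signs. Then $\sup_\gamma|Q(\lambda,\gamma)|$ is a submartingale in $\lambda$, and $Q(1,\gamma)$ is a martingale in $\gamma$. Each has finitely many steps. Two applications of Doob's $L^2$ inequality give
$$
\big\|\sup|Q|\big\|_2\le4\,\|Q(1,1)\|_2=4\Big(\sum_iW_i^2\Big)^{1/2}.
$$
By symmetrization and Lemma 2,
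$$
\mathbb E\eta_2\le\frac2n\,\mathbb E\sup|Q(1,1)-Q(\lambda,\gamma)|\le\frac{10}{n}\sqrt{n\,\mathbb EW_1^2}\le\frac{20}{\sqrt n}.
$$
The same argument with weights in $\{0,1\}$ gives $\mathbb E\eta_1\le10/\sqrt n$.

Put $u=20/\sqrt n$, and note that $u\le\varepsilon\le\alpha$. Both risks vanish at $(1,1)$, so
$$
\sup_{\mathcal R_n}R^{(k)}\le\alpha_k-u+\eta_k .
$$
Taking expectations proves (2). Moreover, $\Delta\le u+\max(\eta_1,\eta_2)$, so $\mathbb E\Delta\le50/\sqrt n\le\varepsilon$.

**Part (b).** We construct two distributions that the procedure must distinguish. Let $p=1/H$ and $\beta=1-(1-p)^N\ge1-1/e>5/8$. Define $t^*\in(0,1)$ by $\beta(1-t^*)=\alpha-8\varepsilon$. Both $\beta t^*$ and $\beta(1-t^*)$ are at least $\alpha/4$. On $(0,1]$, let $f_0=1$ and
$$
f_1(x)=\begin{cases}1-\dfrac{16\varepsilon}{\beta t^*},&x\le t^*,\\[2mm]1+\dfrac{16\varepsilon}{\beta(1-t^*)},&x>t^*.\end{cases}
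$$
Then $|f_1-1|\le64\varepsilon/\alpha\le1$, and $f_1$ is a probability density.

Under $P_j$, for $j=0,1$, the $N$ documents are independent. Each has $a_d=b_d$ uniform on $(0,1]$. Given this value, its grade is $\bar r$ with probability $pf_j(a_d)$ and zero otherwise. Under both laws $|Z|\sim\mathrm{Bin}(N,p)$, so
$$
\mathbb E\,\frac{N+1}{|Z|+1}=\frac{1-(1-p)^{N+1}}{p}\le H.
$$
All relevant documents have equal weight. Given $Z$, their values $a_d$ are i.i.d. with density $f_j$. Hence, under $P_j$,
$$
R^{(1)}(t)=R^{(2)}(t,t)=\rho_j(t):=\beta\int_t^1f_j(x)\,dx .
$$
In particular, $\rho_0(t^*)=\alpha-8\varepsilon$ and $\rho_1(t^*)=\alpha+8\varepsilon$.

Let $E=\{(t^*,t^*)\in\mathcal R\}$. Under $P_0$, the event $\{\Delta<8\varepsilon\}$ implies $E$. Markov's inequality gives $P_0(E)\ge7/8$.

Under $P_1$, let $U=\sup\{\rho_1(t):(t,t)\in\mathcal R\}$. By (2), $\mathbb EU\le\alpha$. Since $\rho_1$ takes every value in $[0,\alpha]$, the definition of slack gives $U\ge\alpha-\Delta$. Therefore
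$$
\mathbb E(U-\alpha)_+\le\mathbb E(\alpha-U)_+\le\mathbb E\Delta\le\varepsilon .
$$
On $E$ we have $U\ge\alpha+8\varepsilon$, so $P_1(E)\le1/8$.

The scores and the seed have the same law under $P_0$ and $P_1$. Given them, the grades are independent, and the Kullback–Leibler divergence contributed by one judgment is
$$
\mathrm{kl}\big(pf_1(a_d),\,p\big)\le\frac{p^2(f_1(a_d)-1)^2}{p(1-p)}\le\frac{2^{13}\varepsilon^2}{\alpha^2H}.
$$
Here $\mathrm{kl}$ denotes the divergence between Bernoulli laws. Let $J$ be the total number of judgments. The chain rule for the stopped sequence of judgments, followed by the data-processing inequality, gives
$$
\frac{2^{13}\varepsilon^2}{\alpha^2H}\,\mathbb E_{P_1}J\ \ge\ \mathrm{kl}\big(P_1(E),P_0(E)\big)\ \ge\ \mathrm{kl}\big(\tfrac18,\tfrac78\big)=\tfrac34\ln7>1.\qquad∎
$$

### A.6 Proof of Theorem 4

**Part (a).** Apply (3) to the first $j$ and the first $j-1$ members of $\pi$, and subtract. The first member of $\pi$ in a slate is then seen to be $\pi_j$ with probability $w_j/D(N)$. Hence
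$$
\mathbb E\,g_\pi(S)=\frac{\mathrm{DCG}(\pi)}{D(N)},\qquad\mathbb E\,g_*(S)=\frac{I(r)}{D(N)}, \tag{11}
$$
where the second identity is the first applied to the ideal list.

If $I(r)=0$, the output is correctly zero. Otherwise, the accepted slate has density $g_*(S)/\mathbb Eg_*(S)$ with respect to the slate law. Since $0\le g_\pi\le g_*$, the estimate lies in $[0,1]$ and has mean
$$
\frac{\mathbb E\,g_\pi(S)}{\mathbb E\,g_*(S)}=\mathrm{nDCG}(\pi).
$$

Under $r'=r^{d\to\bar r}$, every slate containing $d$ is accepted. The estimate for the one-document list $(d)$ is therefore the indicator that $d$ is judged, and its mean is $1/I(r')$. By (C), this is also the probability that $d$ is judged under $r$. Finally, (11) gives $I(r')\ge I(r)$, which bounds the total.

**Part (b).** Let $\xi\in[0,1]$ be the scheme's estimate for the list $(d)$. Under $r^{d\to0}$, it has mean zero and so vanishes almost surely. By (C), $\xi\le\mathbf 1\{d\text{ is judged}\}$ almost surely under $r'=r^{d\to\bar r}$. A second use of (C) gives
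$$
\mathbb P_r(d\text{ is judged})=\mathbb P_{r'}(d\text{ is judged})\ge\mathbb E_{r'}\xi=\frac1{I(r')}.\qquad∎
$$

## B Drawing a slate

For the logarithmic discount, the alternating sums in (4) need not be computed.

1. Draw $V$ as in (6).
2. Choose one document uniformly, and add each other document independently with probability $1-V$. Call the resulting set $A$.
3. Return $A$ with probability $1/|A|$, and otherwise start again.

One round returns a given nonempty set $A$ with probability
$$
\frac{|A|}{N}\,\mathbb E\big[(1-V)^{|A|-1}V^{N-|A|}\big]\cdot\frac1{|A|}=\frac{c_{N,|A|}}{N}.
$$
The output therefore has the law in Lemma 1. The expected number of rounds is $N/D(N)\le\log_2(N+1)$, and no judgments are used.
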